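# THE BEST CONSTANT FOR BERNSTEIN-DURRMEYER REGRESSION ALONG SPACE-FILLING CURVES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Rafajłowicz and Skubalska-Rafajłowicz estimate a regression function on $[0,1]^d$ by Bernstein-Durrmeyer smoothing along a space-filling curve, and obtain the optimal order of the mean integrated square error (MISE). We find the best constant that this method can have for Euclidean 1-Lipschitz functions as $d\to\infty$. For every sample size $n$, every measure preserving scan and every nonrandom degree, the maximal MISE is at least $(1-O(d^{-1}\log d))\,(2\pi e)^{-1}(\sigma^2/n)^{2/(d+2)}$, where $\sigma^2$ is the noise variance. We construct Hölder curves, independent of $n$, which attain the constant $1/(2\pi e)$ when first $n$ and then $d$ tend to infinity. The Hilbert and Peano curves do not attain it. In the same limit, every curve loses a factor of at least $(1-o(1))\,d/e^2$ to a cosine series computed from the same observations.

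Mathematics Subject Classification: 62G08, 41A36, 28A75.
Keywords: nonparametric regression, Bernstein-Durrmeyer polynomials, space-filling curves, exact constants.

## 1. Introduction and problem statement

Let $I_d=[0,1]^d$, $d\ge2$, and let an unknown function $f\colon I_d\to\mathbb R$ be observed along a map $\Phi\colon I_1\to I_d$:

$$y_i=f(\Phi(t_i))+\varepsilon_i,\qquad t_i\in T_i=\big[(i-1)/n,\ i/n\big],\quad i=1,\dots,n. \tag{1}$$

The points $t_i$ are nonrandom. The errors are centred and uncorrelated, with variance $\sigma^2>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2$ norm.

We call $\Phi$ a *scan* if it is a Borel map which preserves Lebesgue measure, and there is a Borel map $\Psi$ with $\Psi(\Phi(t))=t$ a.e. A *curve* is a scan onto $I_d$ such that $|\Phi(t)-\Phi(t')|\le L_d|t-t'|^{1/d}$ for some constant $L_d$. These requirements amount to conditions C1)–C5) of Rafajłowicz and Skubalska-Rafajłowicz [10], who proposed the estimator

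$$\tilde f_n(x)=\sum_{i=1}^n y_i\int_{T_i}R_N(\Psi(x),\tau)\,d\tau,\qquad R_N(t,\tau)=(N+1)\sum_{k=0}^N B_k^{(N)}(t)B_k^{(N)}(\tau). \tag{2}$$

Here $B_k^{(N)}(t)=\binom Nk t^k(1-t)^{N-k}$. The integral operator with kernel $R_N$ is also denoted by $R_N$.

For $0<\alpha\le1$, let $\mathcal F_\alpha$ be the class of functions with $|f(x)-f(x')|\le|x-x'|^\alpha$. Put

$$\mathcal R_\alpha(\hat f)=\sup_{f\in\mathcal F_\alpha}E\|\hat f-f\|^2,\qquad \mu_n=(n/\sigma^2)^{d/(d+2\alpha)},\qquad \varphi_n=\mu_n^{-2\alpha/d}=\sigma^2\mu_n/n .$$

By Theorem 2 of [10], every curve gives $\mathcal R_\alpha(\tilde f_n)=O(\varphi_n)$ for a suitable degree $N$. This order is optimal by Stone [12]. A better curve can therefore improve only the constant, which for $\alpha=1$ is

$$C(\Phi)=\limsup_{n\to\infty}\ \inf_N\ \mathcal R_1(\tilde f_n)/\varphi_n .$$

Our main result is

$$\lim_{d\to\infty}\ \inf_\Phi C(\Phi)=\frac1{2\pi e}, \tag{3}$$

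where the infimum is over all curves in $I_d$. We also prove the following.

1) The lower bound holds for every $n$ and every scan, even a discontinuous one chosen for that $n$. It covers all Legendre series smoothers with nonrandom nonincreasing weights.
2) Curves which fill the $b$-adic cubes one after another, as those of Hilbert and Peano do, have $C(\Phi)\ge1/12-o(1)$.
3) The observations taken along any curve allow the constant $(1+o(1))\,e/(2\pi d)$. Smoothing them in one dimension thus costs a factor of at least $(1-o(1))\,d/e^2$. For $\alpha<1$ the cost is at least of order $d^\alpha$.

**Remark 1.** The exact constant is obtained only for $\alpha=1$, and only in the iterated limit (3). The construction is a probabilistic existence proof and needs very large $d$.

Section 2 contains the lower bound, and Section 3 the two comparisons. The curves are built in Section 4. Known inequalities are collected in Appendix A, and two lemmas used in the construction are proved in Appendix B.

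The argument of [10] uses only the Hölder continuity of $f\circ\Phi$. For $\alpha=1$ its bias bound therefore carries the factor $L_d^2$, which is at least $d$. The same factor, with $L_d=2\sqrt{d+3}$, appears in the bounds of He and Owen [6] for integration along the Hilbert curve. The constant $L_d$ itself has been studied in low dimensions, for example in [5], [8]. Exact constants for the MISE go back to Pinsker [9].

The closest earlier appearance of $1/(2\pi e)$ is in vector quantization, where it is the limiting normalized second moment of the best cells (Zador [15], Zamir and Feder [16]). Those results concern the coordinate functions and a single partition. For the upper bound in (3) we need all Lipschitz functions and all small scales, with cells that are arcs of one Hölder curve. For the lower bound we must treat smoothers whose output is not piecewise constant. The construction borrows Gaussian successive refinement [4], soft covering [14], [2], and routing through random intermediate points [13].

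## 2. Lower bound for an arbitrary scan

Let $l_0,l_1,\dots$ be the orthonormal Legendre polynomials on $I_1$, and let $\Pi_K$ be the projection onto polynomials of degree less than $K$. We consider all estimators

$$\hat f_n(x)=\sum_k w_k\,l_k(\Psi(x))\sum_{i=1}^n y_i\int_{T_i}l_k,\qquad 1=w_0\ge w_1\ge\dots\ge0, \tag{4}$$

with nonrandom weights, finitely many of them nonzero. By BP 1 in Appendix A, (2) has this form. So do the truncated Legendre series and the bias corrected operators $I-(I-R_N)^r$.

Put $g=f\circ\Phi$ and $\bar g=\sum_i g(t_i)1_{T_i}$. Define $W$ by $Wl_k=w_kl_k$, and let $Q$ be the projection onto functions which are constant on each $T_i$. Then

$$E\|\hat f_n-f\|^2=\|g-W\bar g\|^2+\frac{\sigma^2}{n}\sum_k w_k^2\|Ql_k\|^2 . \tag{5}$$

**Lemma 1.** (Variance). *If $n\ge\max(40,7K)$, the last term of (5) is at least $\sigma^2Kw_K^2/(10n)$.*

Proof. It is enough to show that $\|Ql_k\|^2\ge1/10$ for $k<K$. Let $U$ be the union of those $T_i$ which meet the set $\{4t(1-t)\ge1/5\}$. By BP 2,

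$$2/5\le\int_0^1 4t(1-t)\,l_k^2\le\int_U l_k^2+1/5 .$$

On $U$ we have $4t(1-t)\ge1/5-4/n\ge1/10$. Hence BP 2 also gives $\int_U(l_k')^2\le40K^2$. By the Poincaré inequality on each $T_i$,

$$\int_U(l_k-Ql_k)^2\le\frac{40K^2}{\pi^2n^2}<\frac1{10}.$$

Thus $\int_U(Ql_k)^2\ge1/5-1/10$. □

The next lemma bounds the error of the best polynomial approximation along a scan. The operator $R_N$ enters only as a tool, through its positivity and its trace. Let $V_d$ be the volume of the unit ball, and recall that $V_d^{2/d}\le2\pi e/d$.

**Lemma 2.** (Bias). *Let $K\ge1$ and $a\ge30$ be integers, and let $r=(V_da^3K)^{-1/d}$. Put*

$$f(x)=\phi(\langle G,x\rangle+\Theta),\qquad \phi(u)=\operatorname{dist}(u,ar\mathbb Z)-ar/4,$$

*where $G$ is standard normal in $\mathbb R^d$, and $\Theta$ is uniform on $[0,ar]$ and independent of $G$. For every scan, $g=f\circ\Phi$ satisfies*

$$E\|g-\Pi_Kg\|^2\ge\Big(\frac d{d+2}-\frac{13}a\Big)r^2 .$$

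Proof. Let $c_j$ be the Fourier coefficients of $\phi$. Then $E(f(x)-f(x'))^2=\psi(|x-x'|)$, where

$$\psi(\rho)=2\sum_{j\in\mathbb Z}|c_j|^2\Big(1-e^{-2\pi^2j^2\rho^2/(ar)^2}\Big).$$

In particular $\psi$ is increasing. The function $\phi$ has slopes $\pm1$, and a uniformly shifted interval of length $u$ contains one of its corners with probability at most $2u/(ar)$. The third absolute moment of a standard normal variable is less than 2. Therefore

$$\rho^2\big(1-4\rho/(ar)\big)\le\psi(\rho)\le\rho^2 . \tag{6}$$

Put $H=a^3K$. Let $Y,Y'$ be independent and uniform on a ball of radius $r$, whose volume is $1/H$. Since $E|Y-Y'|^2=2dr^2/(d+2)$, (6) gives

$$E\psi(|Y-Y'|)\ge(1-8/a)\,\frac{2d}{d+2}\,r^2 .$$

Let $p$ be a probability density on $\mathbb R^d$, and put $\kappa(z)=(\psi(2r)-\psi(|z|))_+$, so that $\kappa\le4r^2$. The part of $p$ on $\{p>H\}$ has mass at most $\|p\|^2/H$. Applying CI 3 of Appendix A to the other part, we get

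$$\iint p(x)p(x')\kappa(x-x')\le E\kappa(Y-Y')+8r^2\|p\|^2/H .$$

We have $\psi(|z|)\ge\psi(2r)-\kappa(z)$, with equality for $|z|\le2r$. It follows that

$$\iint p(x)p(x')\psi(|x-x'|)\ge(1-8/a)\frac{2d}{d+2}r^2-8r^2\|p\|^2/H . \tag{7}$$

Now take $N+1=a^4K^2$ and the densities $p_k=(N+1)B_k^{(N)}\circ\Psi$ on $I_d$. By BP 3,

$$\frac1{N+1}\sum_{k=0}^N\|p_k\|^2=\operatorname{tr}R_N\le a^2K=H/a .$$

The kernel $R_N$ is symmetric and integrates to one in each variable. Hence

$$\langle g,g-R_Ng\rangle=\frac1{2(N+1)}\sum_{k=0}^N\iint p_k(x)p_k(x')\,(f(x)-f(x'))^2 .$$

By (7), the expectation of this expression is at least $(d/(d+2)-12/a)r^2$. On the other hand, BP 1 and $|g|\le ar/4$ give

$$\langle g,g-R_Ng\rangle\le\|g-\Pi_Kg\|^2+a^{-4}\|g\|^2\le\|g-\Pi_Kg\|^2+r^2/a .$$

The two estimates prove the lemma. □

**THEOREM 1.** *There are absolute constants $c_0,C_0>0$ such that, for all $d\ge2$, $n\ge1$, $\sigma>0$, every scan and every estimator (4):*

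1) *$\mathcal R_\alpha(\hat f_n)\ge c_0\varphi_n$ for $0<\alpha\le1$;*
2) *for $\alpha=1$,*

$$\mathcal R_1(\hat f_n)\ge\Big(1-C_0\frac{\log d}{d}\Big)\frac{\varphi_n}{2\pi e}.$$

Proof. If $\mu_n<1$, the term $k=0$ in (5) equals $\sigma^2/n>\varphi_n$. So let $\mu_n\ge1$. Fix an integer $a\ge30$, put

$$K=\lceil a^4\mu_n\rceil,\qquad \gamma=\frac d{d+2}-\frac{14}a\in(0,1),$$

and take $r$ as in Lemma 2. We claim that

$$\mathcal R_\alpha(\hat f_n)\ge\min\big\{\varphi_n/10,\ \gamma^2a^{2\alpha-2}(r^2/d)^\alpha\big\}. \tag{8}$$

Suppose first that $n<7K$. Let $f$ be the $\alpha$th power of the distance to the design points. Both $f$ and $-f$ belong to $\mathcal F_\alpha$, and they give the same observations. Hence the maximal risk is at least $\|f\|^2$. The balls of radius $r$ about the design points have total volume at most $7/a^3<1/2$, so $\|f\|^2\ge r^{2\alpha}/2$. This implies (8), because $a^{2\alpha-2}d^{-\alpha}\le1/2$.

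If $n\ge7K$ and $w_K>a^{-2}$, then (8) follows from Lemma 1.

Finally, suppose that $w_K\le a^{-2}$, and take the random function $f$ of Lemma 2. Since $|\bar g|\le ar/4$,

$$\|g-W\bar g\|\ge\|g-\Pi_Kg\|-w_K\|\bar g\|\ge\|g-\Pi_Kg\|-r/(4a).$$

Lemma 2, Minkowski's inequality and $\sqrt u\ge u$ on $[0,1]$ give $E\|g-W\bar g\|^2\ge\gamma^2r^2$. Moreover,

$$|f(x)-f(x')|\le\min\{|G|\,|x-x'|,\ ar\}\le(ar)^{1-\alpha}|G|^\alpha|x-x'|^\alpha .$$

The bias is linear in $f$, and $E|G|^{2\alpha}\le d^\alpha$. Thus $\gamma^2r^2\le(ar)^{2-2\alpha}d^\alpha\,\mathcal R_\alpha(\hat f_n)$, which completes the proof of (8).

Since $a^3K\le a^8\mu_n$, we have $(r^2/d)^\alpha\ge(2\pi e\,a^{16/d})^{-\alpha}\varphi_n$. Part 1 follows from (8) with $a=30$. Part 2 follows with $a=30d$, because $1/10>1/(2\pi e)$. □

## 3. Comparisons

We first check that the loss in Theorem 1 is caused by the smoother and not by the design. The calculation is the usual one for projection estimators.

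Let $e_\omega$, $\omega\in\pi\mathbb N_0^d$, be the orthonormal cosine basis of $L_2(I_d)$. Define $\Omega$ by $V_d(\Omega/2\pi)^d=d^{-2}\mu_n$, and put

$$\check f_n=\sum_{|\omega|<\Omega}e_\omega\sum_{i=1}^ny_i\int_{T_i}e_\omega\circ\Phi .$$

**COROLLARY 1.** *For every curve and every sequence of estimators (4),*

$$\liminf_{n\to\infty}\ \mathcal R_\alpha(\hat f_n)\big/\mathcal R_\alpha(\check f_n)\ge c_1d^\alpha,$$

*where $c_1>0$ is absolute. For $\alpha=1$, the right side can be replaced by $(1-O(d^{-1}\log d))\,d/e^2$.*

Proof. If $f$ is $L$-Lipschitz, then $\sum|\omega|^2\langle f,e_\omega\rangle^2=\|\nabla f\|^2\le L^2$. Its truncation error is therefore at most $L/\Omega$. If $f\in\mathcal F_\alpha$ with $\alpha<1$, the function

$$x\mapsto\min_{x'}\big(f(x')+\Omega^{1-\alpha}|x-x'|\big)$$

is $\Omega^{1-\alpha}$-Lipschitz and differs from $f$ by at most $\Omega^{-\alpha}$. So the squared truncation error on $\mathcal F_\alpha$ is at most $A_\alpha\Omega^{-2\alpha}$, where $A_1=1$ and $A_\alpha=4$ for $\alpha<1$.

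Discretization adds at most $\|g-\bar g\|^2\le L_d^{2\alpha}n^{-2\alpha/d}=o(\varphi_n)$. There are $(1+o(1))d^{-2}\mu_n$ coefficients, each of variance at most $\sigma^2/n$. Hence

$$\limsup_{n\to\infty}\ \mathcal R_\alpha(\check f_n)/\varphi_n\le A_\alpha\Big(\frac{e\,d^{4/d}}{2\pi d}\Big)^\alpha+d^{-2},$$

and Theorem 1 finishes the proof. □

Call a curve *$b$-adic*, for an integer $b\ge2$, if for every $\ell$ it maps each interval of the grid of mesh $b^{-d\ell}$ onto a cube of the grid of mesh $b^{-\ell}$. The Hilbert and Peano curves are of this kind.

**PROPOSITION 1.** *Every $b$-adic curve satisfies $C(\Phi)\ge1/12-C_1d^{-1/2}$, where $C_1$ is absolute.*

Proof. Let $h=b^{-\ell}$ with $\ell\to\infty$. Choose $n=n(\ell)$ so that $d^5h^d\mu_n\to1$, and put $K=\lceil d^4\mu_n\rceil$. Then $Kh^d\to1/d$ and $h^2/\varphi_n\to d^{-10/d}$. For large $\ell$, Lemma 1 shows that the risk is at least $\varphi_n/10$ unless $w_K\le d^{-2}$.

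In the latter case take $f(x)=\operatorname{dist}(x_1,2h\mathbb Z)-h/2$. Then $|g|\le h/2$ and $\|g\|^2=h^2/12$. Also, $g$ has mean zero on each grid interval of length $h^d$. Let $g_0$ equal $g$ on the grid intervals contained in $[1/d,1-1/d]$, and zero elsewhere. For large $\ell$ we have $\|g-g_0\|\le h/\sqrt d$.

The primitive $\int_0^tg_0$ is bounded by $h^{d+1}/2$ and vanishes where $t(1-t)<1/(2d)$. For a polynomial $u$ of degree less than $K$, integration by parts and BP 2 give, for large $\ell$,

$$|\langle g_0,u\rangle|\le\tfrac12h^{d+1}\sqrt{2d}\,K\|u\|\le h\|u\|/\sqrt d .$$

Thus $\|\Pi_Kg\|\le2h/\sqrt d$, and

$$\|g-W\bar g\|\ge\|g\|-\|\Pi_Kg\|-w_K\|\bar g\|\ge h\,(12^{-1/2}-3d^{-1/2}).$$

The assertion follows. □

## 4. Curves attaining the bound

In this section $\alpha=1$.

**THEOREM 2.** *For every $\theta\in(0,1/2]$ there is $d_0$ with the following property. For each $d\ge d_0$ there is a curve in $I_d$ such that, for all $\sigma,c>0$ and all degrees with $N(n)/\mu_n^2\to c$, the estimator (2) satisfies*

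$$\limsup_{n\to\infty}\ \mathcal R_1(\tilde f_n)/\varphi_n\le\frac{e^{24\theta}c^{-1/d}}{2\pi e}+\sqrt c .$$

The idea is as follows. Under a normal law with covariance $s^2I$, every 1-Lipschitz function has variance at most $s^2$, while the law occupies a volume of about $(2\pi es^2)^{d/2}$. We make the arcs of the curve imitate such laws in most coordinates. Normal laws overlap, whereas arcs must not. The overlaps are resolved in a small proportion of auxiliary coordinates, which also provide room for connecting the pieces.

Fix $\theta$, and put

$$s_j=\tfrac19\theta^2e^{-(j-1)\theta}\quad(j\ge1),\qquad \Lambda=2/(\theta s_1).$$

Choose an odd integer $m$ such that

$$\Lambda^2(\log_2\Lambda+2)\le\theta m . \tag{9}$$

Let $M=2^m$ and $\eta=1/(m(M+1))$. Let $J$ be the last index with $s_J\ge1/(\theta M)$. Then

$$M^{-2}\le\eta\le M^{-1},\qquad 1/(\theta M)\le s_J\le\Lambda s_1/M . \tag{10}$$

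These numbers depend only on $\theta$. So do the meaning of "large $d$" and the constants in $O(\cdot)$ below. Put

$$k=\lceil\theta d/\log M\rceil,\qquad q=2k+1,\qquad p=d-q,\qquad A=M^k/2,\qquad \mathcal B=[0,1]^p\times[0,\eta]^q .$$

For large $d$ we have $q\log M\le3\theta d$, and hence

$$p\ge d/2,\qquad A\ge e^{\theta d}/2,\qquad \operatorname{vol}\mathcal B\ge e^{-6\theta d}. \tag{11}$$

The first $p$ coordinates are called *main*, and the others *auxiliary*. Write $[M]=\{0,\dots,M-1\}$. Cut $\mathcal B$ into $M^d$ *cells*, each a translate of $\mathcal B/M$, indexed by $[M]^p\times[M]^q$. A pair of corners of a box is *admissible* if they differ in some auxiliary coordinate. For a function $F$ on $[0,1]^p$ and $z\in[M]^p$, let $\bar F(z)$ be the mean of $F$ over the cube $(z+[0,1]^p)/M$.

The next two lemmas are proved in Appendix B.

**Lemma 3.** (List). *For large $d$ there is a list $\zeta_1,\dots,\zeta_S$ of points of $[M]^p$ in which every point occurs exactly $D$ times, where $D\le e^{0.6\theta d}$ is a power of two, with the following property. For each $j\le J$, the list can be cut into at most*

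$$\frac2M\Big(\frac{e^{2\theta}}{\sqrt{2\pi e}\,s_j}\Big)^d$$

*groups of consecutive terms in such a way that, for every 1-Lipschitz $F$ on $[0,1]^p$, there are numbers $c_1,\dots,c_S$ in the range of $F$, constant on each group, with*

$$\Big(\frac1S\sum_{i=1}^S(\bar F(\zeta_i)-c_i)^2\Big)^{1/2}\le s_j+\frac1{2M}.$$

**Lemma 4.** (Ordering). *Let $d$ be large, let the list be as in Lemma 3, and let $(o,o')$ be an admissible pair of corners of $\mathcal B$. There are an ordering of the cells and points $o=o_0,o_1,\dots,o_{M^d}=o'$ such that:*

1) *$(o_{i-1},o_i)$ is an admissible pair of corners of the $i$th cell.*
2) *The ordering consists of $M/2$ successive rounds. Each round contains $S$ disjoint runs of consecutive cells, called stays, and all cells of its $i$th stay have main index $\zeta_i$.*
3) *All stays have the same length. Together they contain the fraction $1-8pMD/A$ of the cells.*

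Proof of Theorem 2.

*Step 1. Curves in $\mathcal B$.* Given an admissible pair $(o,o')$, order the cells by Lemma 4. In the $i$th cell apply the rescaled lemma to $(o_{i-1},o_i)$, and continue in this way. The $M^{d\ell}$ cells of generation $\ell$ then correspond, in order, to the intervals of the grid of mesh $M^{-d\ell}$.

Nested intervals correspond to nested cells. The first and last descendants of a cell contain its entry and exit corners, respectively. We therefore obtain a well defined map $\Gamma$ of $I_1$ onto $\mathcal B$, with $\Gamma(0)=o$ and $\Gamma(1)=o'$.

The usual argument for Hilbert's curve [11] now applies. Successive cells of each generation meet, so $|\Gamma(t)-\Gamma(t')|\le2M\sqrt d\,|t-t'|^{1/d}$. Riemann sums over the cells show that $\Gamma$ carries Lebesgue measure to normalized volume. A point which lies on no cell boundary has exactly one preimage.

*Step 2. Approximation along $\Gamma$.* We show that for each $j\le J$ there is a partition of $I_1$ into at most

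$$\big(e^{2\theta}/(\sqrt{2\pi e}\,s_j)\big)^d \tag{12}$$

intervals such that, for every 1-Lipschitz $f$ on $\mathcal B$, the function $f\circ\Gamma$ is within $(1+\theta)s_j$ in $L_2$ of a step function on this partition.

Cut each round into intervals, each containing the stays of one group of Lemma 3. This gives the count (12). Let $F$ be the average of $f$ over the auxiliary coordinates, and let $z(t)$ be the main index of the cell visited at time $t$. Then $\bar F(z)$ is the mean of $f$ over a box whose sides are at most $1/M$. By CI 1,

$$\|f\circ\Gamma-\bar F(z(\cdot))\|\le1/(\pi M).$$

Give each interval the constant which Lemma 3 assigns to its group. The oscillation of $F$ is at most $\sqrt p$. So the squared distance from $\bar F(z(\cdot))$ to this step function is at most

$$\big(s_j+1/(2M)\big)^2+8p^2MD/A .$$

The last term tends to zero as $d\to\infty$, by (11). For large $d$ the total distance is at most $s_j+1/M$, which is at most $(1+\theta)s_j$ by (10).

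*Step 3. The curve in $I_d$.* Step 2 misses a short range of scales in each generation. We arrange that different parts of the cube miss different ranges.

Cut $I_d$ along the last coordinate into $m$ equal slabs. Tile the $i$th slab by translates of $\mathcal B/(2^i+1)$, for $i=1,\dots,m$. By the choice of $\eta$, the number of tiles in each direction is an odd integer.

A box cut into an odd number of parallel layers can be crossed from a corner to the opposite corner by crossing each layer in that way. Apply this observation to the slabs, and then to one direction at a time inside each slab. This is Peano's serpentine order. It arranges all tiles in a chain, each entered and left at opposite corners, which form an admissible pair.

Fill each tile by a copy of the corresponding $\Gamma$, in a time equal to its volume. The resulting map $\Phi$ is a finite concatenation of $1/d$-Hölder maps. It is onto, preserves measure and is a.e. one-to-one. Thus it is a curve, with $\Psi(x)=\min\Phi^{-1}(x)$.

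*Step 4. The bias.* Let $f\in\mathcal F_1$ and $g=f\circ\Phi$. For $N\ge1$ put

$$h=N^{-1/(2d)},\qquad s_*=e^{9\theta}h/\sqrt{2\pi e}.$$

In the $i$th slab, the cells of generation $\ell$ are translates of $\rho\mathcal B$ with $\rho=(2^i+1)^{-1}M^{-\ell}$. For large $N$ we can choose $\ell$ in each slab so that

$$s_1/M<s_*/\rho\le s_1 .$$

Let $j\le J$ be the largest index with $\rho s_j\ge s_*$. In the time interval of each chosen cell, use the partition of Step 2 for this $j$. Let $u$ be the step function formed by the means of $g$ over all the resulting intervals. On the $i$th slab, the mean square of $g-u$ is at most $(1+\theta)^2(\rho s_j)^2$.

If $j<J$, then $\rho s_j\le e^\theta s_*$. If $j=J$, then (10) gives

$$\rho s_J\le\Lambda s_*,\qquad s_1/M<s_*/\rho\le\Lambda s_1/M .$$

The second relation confines $\log_2(2^i+1)$, modulo $m$, to an arc of length $\log_2\Lambda$ which does not depend on $i$. Since $i<\log_2(2^i+1)<i+1$, at most $\log_2\Lambda+2$ slabs have $j=J$. By (9),

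$$\|g-u\|^2\le(1+\theta)^2(e^{2\theta}+\theta)s_*^2\le e^{23\theta}h^2/(2\pi e). \tag{13}$$

By (11) and (12), the number of intervals in a chosen cell, divided by the time spent in that cell, is at most

$$\big(e^{8\theta}/(\sqrt{2\pi e}\,\rho s_j)\big)^d\le e^{-\theta d}\sqrt N .$$

Hence $u$ has at most $e^{-\theta d}\sqrt N$ jumps, and each chosen cell takes a time of at least $e^{\theta d}/\sqrt N$. For large $d$, an interval of length $2/\sqrt N$ therefore meets the time intervals of at most two successive chosen cells. The oscillation of $u$ on it is at most $2\sqrt d\,Ms_*/s_1=O(\sqrt d)\,h$. Now BP 4 gives

$$\|u-R_Nu\|=O(\sqrt d\,e^{-\theta d/2})\,h .$$

Combine this with (13) and $\|I-R_N\|\le1$. For large $d$ and all large $N$, we obtain

$$\sup_{f\in\mathcal F_1}\|g-R_Ng\|^2\le e^{24\theta}N^{-1/d}/(2\pi e). \tag{14}$$

*Step 5. The risk.* We have $\|R_N(g-\bar g)\|\le L_dn^{-1/d}=o(\sqrt{\varphi_n})$ as $n\to\infty$. By BP 1 and BP 3, the variance term in (5) is at most $\sigma^2\sqrt{N+1}/n=(\sqrt c+o(1))\varphi_n$. Finally, $N^{-1/d}=(c^{-1/d}+o(1))\varphi_n$. The theorem follows from (5) and (14). □

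**COROLLARY 2.** *Relation (3) holds.*

Proof. The lower bound is Part 2 of Theorem 1. For the upper bound take $c=d^{-2}$ in Theorem 2, let $d\to\infty$, and then let $\theta\to0$. □

**Remark 2.** The same limit is reached with any $c=c_d$ such that $c_d\to0$ and $\log(1/c_d)=o(d)$. In high dimension a very wide range of degrees is thus nearly optimal for these curves. This agrees with the weak sensitivity to $N$ reported from simulations in [10].

## Appendix A

We list the facts used above, beginning with those on Bernstein-Durrmeyer and Legendre polynomials.

**BP 1.** (Derriennic [3]). We have $R_Nl_k=\lambda_{kN}l_k$, where

$$\lambda_{kN}=\prod_{j=1}^k\frac{N+1-j}{N+1+j}\quad(k\le N),\qquad \lambda_{kN}=0\quad(k>N).$$

These numbers decrease from $\lambda_{0N}=1$. The inequality $1-\prod(1-x_j)\le\sum x_j$ gives $1-\lambda_{kN}\le k(k+1)/(N+1)$.

**BP 2.** Legendre's equation reads $-(t(1-t)l_k')'=k(k+1)l_k$. For a Lipschitz function $u$, Bessel's inequality therefore gives

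$$\sum_kk(k+1)\langle u,l_k\rangle^2\le\int_0^1t(1-t)\,(u')^2,$$

with equality for polynomials. The three-term recurrence gives

$$\int_0^1(2t-1)^2l_k^2=\frac{k^2}{4k^2-1}+\frac{(k+1)^2}{4(k+1)^2-1}\le\frac35 .$$

**BP 3.** $\operatorname{tr}R_N=\int_0^1R_N(t,t)\,dt\le\sqrt{N+1}$.

This is inequality (9) of [10] with the constant 1 in place of $\sqrt\pi/2$. The latter constant is asymptotically exact, but is too small at $N=0,1$, so we give a proof. The beta integral and the identity $\sum_k\binom{2k}k\binom{2N-2k}{N-k}=4^N$ yield

$$\operatorname{tr}R_N=\frac{(N+1)4^N}{(2N+1)\binom{2N}N}.$$

Thus $\operatorname{tr}R_0=1$ and $\operatorname{tr}R_{N+1}/\operatorname{tr}R_N=(2N+4)/(2N+3)\le\sqrt{(N+2)/(N+1)}$.

**BP 4.** Let $\delta=N^{-1/2}$. Suppose that a step function $u$ has at most $\nu$ jumps, and oscillation at most $H$ on every interval of length $2\delta$. Then $\|u-R_Nu\|\le2H\sqrt{\nu\delta}$.

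To see this, extend $u$ by constants and let $\tilde u(t)$ be its mean over $[t-\delta,t+\delta]$. Outside a set of measure $2\nu\delta$ we have $\tilde u=u$ and $\tilde u'=0$. On that set, $|\tilde u-u|\le H$ and $|\tilde u'|\le H/(2\delta)$. Hence $\|u-\tilde u\|^2\le2\nu\delta H^2$, while BP 1 and BP 2 give $\|\tilde u-R_N\tilde u\|^2\le\nu\delta H^2/8$. The claim follows from $\|I-R_N\|\le1$.

We also use three classical inequalities.

**CI 1.** (Poincaré). Under the uniform law on a box with longest side $a$, we have $\operatorname{var}F\le(a/\pi)^2E|\nabla F|^2$.

**CI 2.** (Brascamp and Lieb [1]). Under a normal law with covariance $s^2I$, conditioned to a cube, we have $\operatorname{var}F\le s^2E|\nabla F|^2$.

**CI 3.** Let $0\le u\le H$ on $\mathbb R^d$, with $\int u\le1$. Let $\kappa\ge0$ be bounded, radial, nonincreasing and compactly supported. Then

$$\iint u(x)u(x')\kappa(x-x')\le E\kappa(Y-Y'),$$

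where $Y,Y'$ are independent and uniform on a ball of volume $1/H$.

Indeed, Riesz's rearrangement inequality [7, Theorem 3.7] allows us to assume that $u$ is radial and nonincreasing. Convolution preserves this property. The bathtub principle [7, Theorem 1.14] then replaces first one factor $u$, and then the other, by the uniform density on the ball.

## Appendix B

**Proof of Lemma 3.** We begin with the soft covering lemma [14], [2], and recall its proof. Let $Y\to Y'\to Z$ be a Markov chain. Let $\varrho(\cdot|y)$ and $\varrho(\cdot|y')$ be the conditional densities of $Z$ with respect to a fixed measure, and put $\imath=\log(\varrho(Z|Y')/\varrho(Z|Y))$. Given $Y$, draw $Y_1',\dots,Y_b'$ independently from the conditional law of $Y'$. Then, for every $t$,

$$E\,d_{TV}\Big(\frac1b\sum_{i=1}^b\varrho(\cdot|Y_i'),\ \varrho(\cdot|Y)\Big)\le P(\imath>t)+\tfrac12\sqrt{e^t/b}. \tag{15}$$

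To prove (15), split $\varrho(z|y')$ according to whether it exceeds $e^t\varrho(z|y)$. The part where it does contributes at most $2P(\imath>t)$ to the expected $L_1$ distance. The average of the other part has variance at most $e^t\varrho(z|y)^2/b$, so it contributes at most $\sqrt{e^t/b}$.

*The one-dimensional chain.* Let $X$ be uniform on $[0,1]$, and let $\xi=\lfloor MX\rfloor$. Obtain $Y_J,Y_{J-1},\dots,Y_1$ by successively adding independent centred normal variables to $X$, so that $Y_j-X$ has variance $s_j^2$. Let $Y_0$ be constant. Then $Y_0\to\dots\to Y_J\to X\to\xi$ is a Markov chain.

Write $\mathsf h$ for differential entropy, $\mathsf H$ for discrete entropy, and $\mathcal I_j$ for the mutual information of $X$ and $Y_j$. Comparison with the density $(1+2\sqrt{s_j})^{-1}\exp(-\operatorname{dist}(y,[0,1])/\sqrt{s_j})$ gives $\mathsf h(Y_j)\le3\sqrt{s_j}\le\theta$. Therefore

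$$0\le\mathcal I_j\le\theta-\log(\sqrt{2\pi e}\,s_j),\qquad 1\le j\le J. \tag{16}$$

Given $\xi$, the variable $Y_J$ has variance $s_J^2+1/(12M^2)$. The normal law has the largest entropy for a given variance. So (10) yields

$$0\le\mathcal I_J+\mathsf H(\xi|Y_J)-\log M=\mathsf h(Y_J|\xi)-\mathsf h(Y_J|X)\le\theta^2/24 . \tag{17}$$

Put $r_j=\mathcal I_j-\mathcal I_{j-1}$ for $1\le j\le J$, and $r_{J+1}=\mathsf H(\xi|Y_J)$. Let $\beta=\theta/(2J+2)$. Let $b_j$ be the least power of two which is at least $e^{p(r_j+\beta)}$.

*The random tree.* Boldface will denote vectors formed from $p$ independent copies of the chain. Take a rooted tree of depth $J+1$ in which each node of depth $j-1$ has $b_j$ children. For $j\le J$, label the children of a node with label $y$ by independent draws from the law of $\mathbf Y_j$ given $\mathbf Y_{j-1}=y$. Label the leaves in the same way, using the law of $\boldsymbol\xi$ given $\mathbf Y_J$.

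For a node $v$ of depth $j\le J$, let $P_v$ be the law of $\mathbf X$ given that $\mathbf Y_j$ equals the label of $v$. At the root it is uniform. For $j\ge1$ it is a normal law with covariance $s_j^2I$, conditioned to $[0,1]^p$. Let $P_v'$ be the corresponding law of $\boldsymbol\xi$, and let $\nu_v$ be the empirical law of the leaf labels below $v$.

For $j<J$, let $\delta_v$ be the total variation distance from $P_v$ to the average of the laws of its children. For $j=J$, put $\delta_v=d_{TV}(P_v',\nu_v)$. Write $\operatorname{av}_j$ for the average over the nodes of depth $j$, and set

$$\tau=\sum_{j=0}^J\operatorname{av}_j\delta_v .$$

Apply (15) to $(\mathbf Y_{j-1},\mathbf Y_j,\mathbf X)$ for $j\le J$, and to $(\mathbf Y_J,\boldsymbol\xi,\boldsymbol\xi)$ for $j=J+1$, with $t=p(r_j+\beta/2)$. In each case $\imath$ is a sum of $p$ independent identically distributed terms of mean $r_j$.

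These terms have finite fourth moments. For $j\le J$ they are bounded in absolute value by quadratic polynomials in normal variables. For $j=J+1$ it suffices that $\xi$ takes finitely many values. Thus $P(\imath>t)=O(p^{-2})$, while $\sqrt{e^t/b_j}\le e^{-p\beta/4}$. Hence $E\tau=O(p^{-2})$, and we fix a labelling with $\tau=O(p^{-2})$.

The triangle inequality and the convexity of $d_{TV}$ give

$$\operatorname{av}_j d_{TV}(\nu_v,P_v')\le\tau,\qquad d_{TV}(\operatorname{av}_jP_v,\ \text{uniform})\le\tau,\qquad 0\le j\le J. \tag{18}$$

*The list.* Write down the leaf labels in lexicographic order. Their number is $S=b_1\cdots b_{J+1}$. By (17), $D=S/M^p$ is a power of two with

$$1\le D\le2^{J+1}e^{p(\theta/2+\theta^2/24)}\le e^{0.6\theta d}$$

for large $d$. By (18) with $j=0$, changing at most $\tau S$ terms makes every point occur exactly $D$ times. This is the required list.

For a given $j$, group the terms by their ancestors of depth $j$. There are $b_1\cdots b_j\le2^Je^{d(\mathcal I_j+\theta/2)}$ groups. By (16), this is within the stated bound for large $d$.

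Give the group of $v$ the constant $c_v=\int F\,dP_v$. Regard $\bar F$ as a step function on $[0,1]^p$. All squared differences between values of $F$, values of $\bar F$ and the numbers $c_v$ lie in $[0,p]$. The first bound in (18), with allowance for the changed terms, therefore gives

$$\frac1S\sum_i(\bar F(\zeta_i)-c_i)^2\le\operatorname{av}_j\int(\bar F-c_v)^2\,dP_v+2p\tau .$$

By CI 2, $\int(F-c_v)^2dP_v\le s_j^2$ for every $v$ of depth $j$. By CI 1 and the second bound in (18),

$$\operatorname{av}_j\int(\bar F-F)^2\,dP_v\le(\pi M)^{-2}+p\tau .$$

Since $p\tau\to0$ and $1/\pi<1/2$, Minkowski's inequality completes the proof, uniformly in $F$. □

**Proof of Lemma 4.** For large $d$ we have $k\ge2$ and $A>8pMD$. Both $A$ and $D$ are powers of two, so $D$ divides $A$. By a *walk* we mean a sequence of grid points in which successive terms differ by at most one in each coordinate. Repetitions are allowed.

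*The main coordinates.* Given $z',z''\in[M]^p$, we construct a walk from $z'$ to $z''$ in which every point occurs exactly $A$ times. It will contain, in order, constant runs of length $A/D-8pM$ at $\zeta_1,\dots,\zeta_S$.

Define the *route* from one point to another by correcting the coordinates $1,\dots,p$ in turn, with unit steps. Choose $\chi_1,\dots,\chi_{S-1}$ independently and uniformly in $[M]^p$, and consider the routes $\zeta_i\to\chi_i$.

Such a route can pass through $z$ while correcting coordinate $j$ only under two conditions. The point $\chi_i$ must agree with $z$ in the first $j-1$ coordinates, which has probability $M^{1-j}$. The point $\zeta_i$ must agree with $z$ in the last $p-j$ coordinates, which holds for at most $DM^j$ indices. So the number $n_z$ of routes through $z$ is a sum of independent indicators with mean at most $pMD$. Consequently $E2^{n_z}\le e^{pMD}$, and

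$$P(n_z\ge3pMD)\le(e/8)^{pMD}\le e^{-pM}.$$

The same holds for the routes $\zeta_{i+1}\to\chi_i$. Since $2M^pe^{-pM}<1$, there is a choice of the $\chi_i$ for which each point lies on at most $6pMD$ of all these routes.

Join the routes, reversing those of the second family, and add the routes $z'\to\zeta_1$ and $\zeta_S\to z''$. Every point now occurs at least once and at most $8pMD$ times. Repeat terms until every point occurs exactly $8pMD$ times. Then insert the required constant runs. Every point occurs $8pMD+D(A/D-8pM)=A$ times, as desired.

*One auxiliary coordinate.* Let $w$ be an auxiliary coordinate in which $o$ and $o'$ differ. After a reflection, their cells have $w=0$ and $w=M-1$. Write the remaining auxiliary indices as $(u,v)\in[M]^k\times[M]^k$.

Take $M/2$ walks of the kind just constructed, one for each round. The first goes from the main index of the cell of $o$ to that of the cell of $o'$. The others start and end at the latter index. In round $i=0,\dots,M/2-1$, replace each term $z$ by the two terms $(z,2i)$, $(z,2i+1)$.

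This gives a walk $(z_t,w_t)$, $t=1,\dots,T$, with $T$ even. Each point of $[M]^{p+1}$ occurs in it exactly $A$ times, and $w_t$ is even exactly when $t$ is odd.

*The other auxiliary coordinates.* The grid $[M]^k$ has a Hamiltonian cycle with unit steps, since it contains a spanning rectangular grid with even sides. Split this cycle into $A$ pairs of successive points. Assign these pairs bijectively to the $A$ occurrences of each $(z,w)$. Denote the pair assigned to $t$, in either order, by $a_t,a_t'$.

Block $t$ consists of the cells with $(z,w)=(z_t,w_t)$ and

$$u\in\{a_t,a_t'\}\quad(t\text{ odd}),\qquad v\in\{a_t,a_t'\}\quad(t\text{ even}).$$

The blocks have equal sizes and partition the set of cells. Since $w_1\ne w_T$, we can choose the assignments, and two further points $a_0'$ and $a_{T+1}$, so that the cell of $o$ has $(u,v)=(a_1,a_0')$ and the cell of $o'$ has $(u,v)=(a_{T+1},a_T')$.

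Traverse an odd block from $(u,v)=(a_t,a_{t-1}')$ to $(a_t',a_{t+1})$ as follows. Number the cycle $c_0,\dots,c_{2A-1}$ starting at $c_0=a_{t-1}'$, and let $c_j=a_{t+1}$. First visit

$$(a_t,c_0),\ (a_t',c_0),\ \dots,\ (a_t,c_{j-1}),\ (a_t',c_{j-1}),$$

which is an empty sequence if $j=0$. Then visit

$$(a_t,c_j),\ \dots,\ (a_t,c_{2A-1}),\ (a_t',c_{2A-1}),\ \dots,\ (a_t',c_j).$$

Traverse an even block in the same way with $u$ and $v$ exchanged, that is, from $(a_{t-1}',a_t)$ to $(a_{t+1},a_t')$.

Each block ends at the value of $(u,v)$ at which the next one begins. We have thus ordered all cells into a walk from the cell of $o$ to the cell of $o'$. Every term of the walks in $[M]^p$ has become two blocks. The inserted constant runs become the stays, and Parts 2 and 3 follow.

*The corners.* Two successive cells agree in $w$ if they lie in one block, and in $(u,v)$ otherwise. Hence they share an edge parallel to an auxiliary axis. Identify the corners of cells with points of $\{0,\dots,M\}^d$. For $0<i<M^d$, let $o_i$ be the end of such an edge of cells $i$ and $i+1$ at which the sum of the auxiliary coordinates has the parity of $i$.

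The points $o_0=o$ and $o_{M^d}=o'$ obey the same parity rule, because $M$ is even. So $o_{i-1}$ and $o_i$ always differ in an auxiliary coordinate. This proves Part 1. □
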